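\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\hfill$\Box$}

\begin{document}

\title{\Large On Karamata's Tauberian theorem for dynamic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uniform Tauberian theorem for zero-sum dynamic games describes the part of the total payoff that is linear in the horizon. We find all unbounded normalizations $a(T)$ for which such a theorem holds. A normalization with a nonzero limit can be taken concave. The Ces\`aro and Abel asymptotics are then equivalent in every game if and only if $a(S)\sim a(T)$ implies $a'(S)\sim a'(T)$.

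In particular, Karamata's theorem holds for games at every index $\alpha\in(0,1]$, but its constant is $\alpha^\alpha$ instead of $\Gamma(1+\alpha)$. More generally, the values for regular families of densities are asymptotically proportional to the $L_{1/\alpha}$-norm of the density. At index $0$ the theorem is false. There is also a three-state game in which both normalized values converge and the limits differ.
\end{abstract}

Let $g$ be a nonnegative function, $L$ a slowly varying function, and $\alpha\geq0$. Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT} states that
\[
\int_0^T g(t)\,dt\sim T^\alpha L(T)\quad\Longleftrightarrow\quad
\int_0^\infty e^{-\lambda t}g(t)\,dt\sim\Gamma(1+\alpha)\,\lambda^{-\alpha}L(1/\lambda),
\]
where $T\to\infty$ and $\lambda\downarrow0$. For $\alpha=1$ and constant $L$, this is the equivalence of Ces\`aro and Abel means.

That special case remains true when the integrals are replaced by optimal values, provided the convergence is uniform in the initial state. This was proved for one player in \cite{LS,OV}, and for two players by Khlopin \cite{Kh15,Kh18} and Ziliotto \cite{Z16}. Khlopin \cite{Kh15} also obtained the same limit for families of probability densities whose logarithms have bounded variation up to each quantile. Wider classes of densities were treated in \cite{Kh20,Z18}.

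These theorems concern the linear term of the total payoff only. In a game that is fair in the long run this term vanishes, and the advantage of a player is of lower order. For example, Mertens and Zamir \cite{MZ} studied a repeated game in which private information is worth a multiple of $\sqrt T$, and found that the coefficient is given by the normal density. For finite stochastic games, expansions in fractional powers were obtained algebraically by Bewley and Kohlberg \cite{BK}. For definable games, power bounds on the remainder are given in \cite{BGV}. We know of no general theorem that transfers a sublinear term, with its coefficient, from one method of averaging to another.

We prove such a theorem for every game that satisfies Bellman's principle. If the values with horizon $T$ behave like $a(T)V_*$, the discounted values behave like $a(T_\lambda)V_*$, where $T_\lambda$ maximizes $a(T)e^{-\lambda T}$, and conversely. Thus evaluation at one point takes the place of the Laplace transform. Theorem~\ref{T1} gives the exact condition on $a$ under which this is true. Theorem~\ref{T2} shows that, if $a$ is regularly varying of index $\alpha$, the value for a general density is governed by its $L_{1/\alpha}$-norm. For $a(T)=T$ both statements reduce to the known results.

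The proofs in the linear case approximate one density by another in $L_1$. A relative error $\eps$ in the density may change the total payoff by $\eps T$, so this method loses every sublinear term. We instead construct sub- and supersolutions of the Bellman equation near the ray $\{cV_*\,|\,c>0\}$, and follow a scalar motion along this ray. The error is proportional to the variation of the logarithm of the density, which is the quantity used in \cite{Kh15}.

Several ideas come from elsewhere. Our main tool, sup-convolution, belongs to the theory of viscosity solutions \cite{CIL}. The passage from discounted to finite-horizon values parallels the passage from resolvents to nonlinear semigroups \cite{BP}. A slow oscillation condition also appears in the linear ratio Tauberian theorem of \cite{ST}. For convex functions on Euclidean space, the limit directions of gradient descent and of the regularization path were compared in \cite{JDST}. Our two-state counterexample is in the spirit of the oscillating games of \cite{Vig}.

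\section{General framework of dynamic games}

Let $\Omega$ be a set of states, and let $B(\Omega)$ be the space of bounded real functions on $\Omega$ with the supremum norm $\|\cdot\|$. All limits in $B(\Omega)$ are uniform.

A {\it weight} is a summable function $\varrho:\R_{\geq0}\to\R_{\geq0}$. Denote by $1\diamond\varrho$ the weight equal to $1$ on $[0,1)$ and to $\varrho(t-1)$ for $t\geq1$. We describe a game by its values $\V[\varrho]\in B(\Omega)$ for the payoffs $\int_0^\infty\varrho(t)g(z(t))\,dt$, where $z$ is the process and $g$ is a bounded running cost of arbitrary sign. Only the following axioms are used, and by a {\it game} we mean any map $\V$ that satisfies them.
\begin{description}
\item[$(h)$] $\V[c\varrho]=c\V[\varrho]$ for all $c\geq0$.
\item[$(l)$] There is $K$ such that $\|\V[\varrho]-\V[\varrho']\|\leq K\|\varrho-\varrho'\|_1$ for all weights $\varrho,\varrho'$.
\item[$(b)$] There is an order-preserving map $\Psi:B(\Omega)\to B(\Omega)$, with $\Psi(f+c)=\Psi f+c$ for all constants $c$, such that $\V[1\diamond\varrho]=\Psi\V[\varrho]$ for all weights $\varrho$.
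\end{description}
Axiom $(b)$ is Bellman's principle at time $1$. The map $\Psi$ is nonexpansive. If $\varrho$ equals $\theta>0$ on $[0,1)$, then
\begin{equation}\label{bell}
\V[\varrho]=\theta\,\Psi\big(\V[\varrho(1+\cdot)]/\theta\big).
\end{equation}

The axioms hold for control problems and for the lower and upper values of differential games, with $\Psi f$ the value for the payoff $\int_0^1g(z(t))\,dt+f(z(1))$; see \cite{Kh20}. They hold for stochastic games, with $\Psi$ the Shapley operator and with weight $\int_n^{n+1}\varrho$ on stage $n=0,1,\dots$. They also hold for the abstract games of \cite{Kh15} if the weighted payoffs and the above one-step payoffs have exact saddle points. Indeed, each player then obtains one of the two inequalities in $(b)$ by concatenating nearly optimal strategies. The asymptotic saddle points allowed in \cite{Kh15} leave errors $o(T)$, which are too large for our purpose.

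Two operations preserve the axioms. {\it Exchanging the players} replaces $\V$ by $-\V$ and $\Psi$ by $f\mapsto-\Psi(-f)$. For the second, call $v\in B(\Omega)$ {\it conserved} if $\Psi(f+sv)=\Psi f+sv$ for all $f\in B(\Omega)$, $s\in\R$. Then $\V[\varrho]-\|\varrho\|_1v$ is a game with the operator $\Psi-v$. Hence our results describe the second term of the value whenever the long-run average value is conserved, in particular whenever it is constant.

We write
\[
C_T=\V[1_{[0,T)}],\qquad A_\lambda=\V[e^{-\lambda t}]
\]
for the total Ces\`aro and Abel values. Note that $C_n=\Psi^n0$ for integer $n$, and $\|C_T-C_{\lfloor T\rfloor}\|\leq K$.

\section{On densities and scales}

A {\it density} is a weight with integral $1$. For $r\in(0,1)$, let $q[\varrho](r)$ be the least $q$ with $\int_0^q\varrho=r$. Let $\Var_s^t[f]$ denote the total variation of $f$ on $[s,t)$.

\begin{definition}
A family of densities $\varrho_\mu$ $(\mu>0)$ is strongly regular if $\varrho_\mu(0)>0$, $\varrho_\mu(0)\to0$ as $\mu\downarrow0$, and
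\begin{gather}
\limsup_{\mu\downarrow0}\Var_0^{q[\varrho_\mu](r)}[\ln\varrho_\mu]<\infty\qquad\forall r\in(0,1),\label{reg}\\
\limsup_{\mu\downarrow0}\Var_0^\infty[\varrho_\mu]/\varrho_\mu(0)<\infty.\label{tv}
\end{gather}
\end{definition}
Condition (\ref{reg}) is the regularity condition of \cite{Kh15}. Condition (\ref{tv}) controls the tails and is automatic for nonincreasing densities. The families $\mu1_{[0,1/\mu)}$ and $\mu e^{-\mu t}$ are strongly regular. So is $\mu\varrho(\mu t)$ for every bounded nonincreasing density $\varrho$.

\begin{definition}
A scale is an unbounded concave $C^1$ function $a:\R_{\geq0}\to\R_{\geq0}$ with $a(0)=0$.
\end{definition}
No other normalizations need to be considered, by the following result of Section~\ref{Sconc}.

\begin{proposition}\label{Pconc}
Suppose that $N(T)\to\infty$ and $C_T/N(T)\to V_*\neq0$ in some game. Then $N(T)\sim a(T)$ for some scale $a$.
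\end{proposition}

A scale has a positive derivative. For $\lambda>0$, let $T_\lambda$ be the unique solution of
\[
a'(T_\lambda)=\lambda\,a(T_\lambda),
\]
that is, the maximum point of $a(T)e^{-\lambda T}$. Then $T_\lambda\to\infty$ as $\lambda\downarrow0$, and $T_\lambda\leq1/\lambda$ by concavity. Define the {\it speed at level $c$} by
\[
\varphi(c)=a'\big(a^{-1}(c)\big),\qquad c\geq0.
\]
This function is positive, continuous and nonincreasing. The level $c=a(T_\lambda)$ is characterized by $\varphi(c)=\lambda c$.

\begin{definition}
A scale is steady if $a'(S_k)/a'(T_k)\to1$ whenever $S_k,T_k\to\infty$ and $a(S_k)/a(T_k)\to1$.
\end{definition}
Equivalently, for every $\kappa>0$ there is $\delta>0$ such that, for all large $c$,
\begin{equation}\label{steady}
|\varphi(d)-\varphi(c)|\leq\kappa\varphi(c)\qquad\text{if }|d-c|\leq\delta c.
\end{equation}

We use standard facts on regular variation from \cite[Sections 1.5, 1.7]{BGT}. Let a scale $a$ be regularly varying of index $\alpha\in(0,1]$. The monotone density theorem gives $a'(T)\sim\alpha a(T)/T$. Hence $\varphi$ is regularly varying of index $1-1/\alpha$, and
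\begin{equation}\label{rv}
\varphi\big(x\,a(T)\big)\sim\alpha\,x^{1-1/\alpha}\,\frac{a(T)}{T},\qquad T_\lambda\sim\frac\alpha\lambda.
\end{equation}
The first relation is uniform for $x$ in compact subsets of $(0,\infty)$. Therefore such a scale is steady.

A slowly varying scale is never steady. Otherwise $a'(xT)/a'(T)\to1$ for every $x>0$, and integration would show that $a$ has index $1$.

\section{Main result}

\begin{theorem}\label{T1}
For a scale $a$, the following conditions are equivalent:
\begin{enumerate}
\item $a$ is steady;
\item in every game and for every $V_*\in B(\Omega)$,
\[
\lim_{T\to\infty}\frac{C_T}{a(T)}=V_*\quad\Longleftrightarrow\quad
\lim_{\lambda\downarrow0}\frac{A_\lambda}{a(T_\lambda)}=V_*;
\]
\item in every two-state stochastic game with perfect information and bounded costs in which $C_T/a(T)$ has a nonzero limit, $A_\lambda/\|A_\lambda\|$ has a limit.
\end{enumerate}
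\end{theorem}

\begin{theorem}\label{T2}
Let a scale $a$ satisfy $a(T)\sim T^\alpha L(T)$, where $\alpha\in(0,1]$ and $L$ is slowly varying. Suppose that $C_T/a(T)\to V_*$ in some game. Then, for every strongly regular family of densities,
\begin{equation}\label{lp}
\lim_{\mu\downarrow0}\frac{\V[\varrho_\mu]}{L\big(1/\varrho_\mu(0)\big)\,\|\varrho_\mu\|_{1/\alpha}}=V_*,
\qquad\text{where }\ \|\varrho\|_{1/\alpha}=\Big(\int_0^\infty\varrho^{1/\alpha}dt\Big)^\alpha.
\end{equation}
\end{theorem}

\begin{corollary}[Karamata's theorem for games]\label{Kar}
Let $\alpha\in(0,1]$ and let $L$ be slowly varying. In every game, the following conditions on a nonzero $V_*\in B(\Omega)$ are equivalent:
\begin{itemize}
\item $C_T/\big(T^\alpha L(T)\big)\to V_*$ as $T\to\infty$;
\item $A_\lambda/\big(\lambda^{-\alpha}L(1/\lambda)\big)\to\alpha^\alpha V_*$ as $\lambda\downarrow0$;
\item {\rm(\ref{lp})} holds for every strongly regular family of densities.
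\end{itemize}
\end{corollary}

The range of indices is exact. Indices $\alpha>1$ are excluded by $(l)$, and for every slowly varying scale the conclusion fails by Theorem~\ref{T1}. Without a condition on the scale, even the existence of both limits does not force them to agree.

\begin{theorem}\label{T3}
There is a three-state stochastic game with perfect information and bounded costs in which $\|C_T\|\to\infty$, $\|A_\lambda\|\to\infty$, and
\[
\frac{C_T}{\|C_T\|}\to(-1,-1,0),\qquad\frac{A_\lambda}{\|A_\lambda\|}\to(0,0,1).
\]
\end{theorem}
The stochastic games in Theorems~\ref{T1} and~\ref{T3} have infinite action sets.

\medskip
{\bf Case of incomplete information.}
A finite repeated game with incomplete information on one side satisfies our axioms. The state is the prior, and $(b)$ is the recursive formula \cite[Chapter 3]{Sorin}. For Zamir's game, where the prior is $p\in[0,1]$, it is proved in \cite{MZ} that $C_n(p)/\sqrt n\to\mathcal N(p)$. Here $\mathcal N(p)$ is the standard normal density at its $p$-quantile. The convergence is uniform, since the functions $C_n$ are concave on $[0,1]$ and the limit is continuous. Corollary~\ref{Kar} now gives
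\[
\V[\varrho_\mu]/\|\varrho_\mu\|_2\to\mathcal N
\]
for every strongly regular family. In any game of this class, a uniform limit theorem of order $\sqrt n$ is equivalent to its discounted version, and the two limits differ by the factor $1/\sqrt2$.

\medskip
{\bf Case of semialgebraic games.}
Let $\Omega$ be finite, let $\Psi$ be semialgebraic, and suppose that $\lambda A_\lambda$ tends to a constant $\gamma$. Then either $C_T-\gamma T$ is bounded, or
\[
C_T=\gamma T+T^\alpha V_*+o(T^\alpha)
\]
for some rational $\alpha\in(0,1)$ and some $V_*\neq0$. For these games, this replaces the power bound of \cite{BGV} by an exact second term.

To see this, subtract $\gamma$. The function $\lambda\mapsto y_\lambda$ of Lemma~\ref{Ly} below is semialgebraic. By Puiseux's theorem, either it is bounded near $0$, or $\lambda^\alpha y_\lambda$ has a nonzero limit for some rational $\alpha>0$. In the first case apply (\ref{CA}). In the second case $\alpha<1$, since $\lambda y_\lambda\to0$, and Corollary~\ref{Kar} applies.

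\begin{remark}\rm
Uniformity cannot be dropped. Take $z(t)=\omega+t$ on $\Omega=\R_{\geq0}$ and $g(\omega)=\alpha(1+\omega)^{\alpha-1}$. Then $C_T/T^\alpha\to1$ and $\lambda^\alpha A_\lambda\to\Gamma(1+\alpha)$ locally uniformly. Corollary~\ref{Kar} does not conflict with the classical theorem: without players, a nonzero uniform limit is impossible for $\alpha\in(0,1)$, because the left side of $\V[\varrho_\mu]\sim L\|\varrho_\mu\|_{1/\alpha}V_*$ would be linear in the density.
\end{remark}

\begin{remark}\rm
The corollary does not extend to the term that follows an arbitrary, nonconserved linear term. In a state with cost $0$, let the maximizer choose $s\in[0,1/2]$. The play is absorbed at cost $1$ with probability $s$, and at cost $0$ with probability $s^2$. Put $h(\ell,t)=\max_s\{s\ell-s^2(t-\ell)\}$. At the nonabsorbing state, the losses $\ell_n=n-C_n$ and $\ell=1/\lambda-y_\lambda$ satisfy
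\[
\ell_{n+1}=\ell_n+1-h(\ell_n,n),\qquad\lambda\ell=1-h(\ell,1/\lambda).
\]
Both $h$ and $\ell-h$ are nondecreasing in $\ell$, and $h(\kappa\sqrt t,t)\to\kappa^2/4$ for $\kappa>0$. Comparison with $\kappa\sqrt t$ gives $\ell_n\sim2\sqrt n$ and $\ell\sim2/\sqrt\lambda$. The constant here is $1$, not $1/\sqrt2$.
\end{remark}

\section{Proof of Theorems \ref{T1}, \ref{T2}}

\subsection{Auxiliary statements}

A {\it step weight} is a weight $\theta$ equal to a constant $\theta_n$ on each interval $[n,n+1)$. The first two lemmas are standard estimates for nonexpansive maps; compare \cite{Ney}.

\begin{lemma}\label{Ly}
For every $\lambda>0$ there is a unique $y_\lambda\in B(\Omega)$ with $\Psi y_\lambda=(1+\lambda)y_\lambda$. It satisfies $\|y_\lambda-A_\lambda\|\leq2K$. The function $\lambda\mapsto\lambda\|y_\lambda\|$ is continuous and nondecreasing.
\end{lemma}
{\bf Proof.}
Uniqueness holds because $\Psi/(1+\lambda)$ is a contraction. Let $\theta_n=(1+\lambda)^{-n-1}$. Then $1\diamond\theta=(1+\lambda)\theta$, so $y_\lambda=\V[\theta]$ is a solution. The weights $\theta$ and $e^{-\lambda t}$ have integral $1/\lambda$. Both lie below $(1+\lambda)\theta$, whose integral is $1/\lambda+1$. So their $L_1$-distance is at most $2$.

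Finally, the identity $(1+\lambda)(y_\lambda-y_\nu)=\Psi y_\lambda-\Psi y_\nu+(\nu-\lambda)y_\nu$ gives $\lambda\|y_\lambda-y_\nu\|\leq|\nu-\lambda|\,\|y_\nu\|$. This implies continuity, and $\lambda\|y_\lambda\|\leq\nu\|y_\nu\|$ for $\lambda<\nu$.
\bo

\begin{lemma}\label{Ltail}
For every step weight $\theta$ and every $\lambda>0$,
\[
\|\V[\theta]\|\leq\big(2\Var_0^\infty[\theta]+\lambda\|\theta\|_1\big)\|y_\lambda\|.
\]
In particular,
\begin{equation}\label{CA}
\|C_n\|\leq(2+\lambda n)\|y_\lambda\|.
\end{equation}
\end{lemma}
{\bf Proof.}
Adding $\kappa2^{-n}$ to $\theta_n$ and letting $\kappa\downarrow0$, we may assume that all $\theta_n$ are positive. Put $U_n=\V[\theta(n+\cdot)]$. By (\ref{bell}) and nonexpansiveness,
\[
\|U_n-\theta_ny_\lambda\|\leq\|U_{n+1}-\theta_{n+1}y_\lambda\|+\big(|\theta_{n+1}-\theta_n|+\lambda\theta_n\big)\|y_\lambda\|.
\]
Sum over $n$, and use $U_n\to0$, $\theta_n\to0$ and $\theta_0\leq\Var_0^\infty[\theta]$.
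\bo

\medskip
Fix a game, a scale $a$ and $V_*\in B(\Omega)$. Multiplying $a$ by a positive constant affects neither steadiness nor $T_\lambda$, so we assume $\|V_*\|\leq1$. Consider the following condition.
\begin{description}
\item[$(R)$] For every $\eps>0$ and all sufficiently large $c$, there are $f^-,f^+\in B(\Omega)$ with $\|f^\pm-cV_*\|\leq\eps c$ and
\[
\Psi f^-\geq f^-+\varphi(c)(V_*-\eps),\qquad\Psi f^+\leq f^++\varphi(c)(V_*+\eps).
\]
\end{description}

\begin{lemma}\label{LA}
Condition $(R)$ holds if and only if $A_\lambda/a(T_\lambda)\to V_*$.
\end{lemma}
{\bf Proof.}
Relate $c$ and $\lambda$ by $\varphi(c)=\lambda c$, that is, $c=a(T_\lambda)$. Then $c\to\infty$ if and only if $\lambda\downarrow0$. By Lemma~\ref{Ly} we may replace $A_\lambda$ by $y_\lambda$. If $y_\lambda/c\to V_*$, take $f^\pm=y_\lambda$ and note that $\Psi y_\lambda=y_\lambda+\varphi(c)y_\lambda/c$.

Conversely, let $f^-$ be as in $(R)$ and put $m=\sup(f^--y_\lambda)$. Then
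\[
(1+\lambda)f^--2\eps\lambda c\leq\Psi f^-\leq(1+\lambda)y_\lambda+m.
\]
Hence $(1+\lambda)m\leq m+2\eps\lambda c$, so $m\leq2\eps c$ and $y_\lambda\geq cV_*-3\eps c$. Exchanging the players gives $y_\lambda\leq cV_*+3\eps c$.
\bo

\subsection{Proof of Theorem \ref{T1}}

The following three propositions are proved in Sections \ref{Sray}, \ref{Scomp} and \ref{Stwo}.

\begin{proposition}\label{Pray}
If $a$ is steady and $C_T/a(T)\to V_*$, then $(R)$ holds.
\end{proposition}

\begin{proposition}\label{Pcomp}
Let $a$ be steady and let $(R)$ hold. For every $\eps\in(0,1)$ there is $c_0>0$ with the following property. Let a weight $\theta$ equal $\theta_n>0$ on $[n,n+1)$ for $0\leq n<N$, and let $x_0\geq\dots\geq x_N\geq c_0\max_{n<N}\theta_n$. Put
\[
d_n=\big|x_n-x_{n+1}-\theta_n\varphi(x_{n+1}/\theta_n)\big|.
\]
Then
\begin{align*}
\|\V[\theta]-x_0V_*\|\leq{}&\|\V[\theta(N+\cdot)]-x_NV_*\|+2\sum_{n=0}^{N-1}d_n\\
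&+\eps x_0\Big(3+2\sum_{n=1}^{N-1}\Big|\ln\frac{\theta_n}{\theta_{n-1}}\Big|\Big).
\end{align*}
\end{proposition}

\begin{proposition}\label{Ptwo}
If $a$ is not steady, there is a two-state stochastic game with perfect information and bounded costs in which $C_T/a(T)\to(-1,1)$ and $A_\lambda/\|A_\lambda\|$ has no limit.
\end{proposition}

The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Proposition~\ref{Ptwo}. Let $a$ be steady. If $C_T/a(T)\to V_*$, then Proposition~\ref{Pray} and Lemma~\ref{LA} give $A_\lambda/a(T_\lambda)\to V_*$.

Conversely, let $A_\lambda/a(T_\lambda)\to V_*$, so that $(R)$ holds. Fix $\eps\in(0,1)$, take $c_0$ from Proposition~\ref{Pcomp}, and put $S=a^{-1}(c_0)$. Apply that proposition to $\theta=1_{[0,N)}$ and $x_n=a(S+N-n)$. With $t=S+N-n-1$ we have
\[
d_n=|a(t+1)-a(t)-a'(t)|\leq a'(t)-a'(t+1).
\]
Therefore
\[
\|C_N-a(S+N)V_*\|\leq c_0+2a'(0)+3\eps\,a(S+N).
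\]
Since $a(S+N)\sim a(N)\to\infty$ and $\eps$ is arbitrary, $C_T/a(T)\to V_*$.
\bo

\subsection{Proof of Theorem \ref{T2}}

The scale is steady, so $(R)$ holds and $y_\lambda/a(T_\lambda)\to V_*$. Put $p=1/\alpha$, $T=1/\varrho_\mu(0)$ and $\sigma=T\varrho_\mu$. All limits below are taken as $\mu\downarrow0$, so $T\to\infty$.

We have $\sigma(0)=1$ and $\|\sigma\|_1=T$. By (\ref{tv}), $\Var_0^\infty[\sigma]\leq M$ for some constant $M$ and all small $\mu$. Hence also $\sigma\leq M$. By (\ref{reg}), for each $r\in(0,1)$ and small $\mu$, the variation of $\ln\sigma$ on $[0,q[\varrho_\mu](r))$ is at most a constant $M_r$. So $\sigma\geq e^{-M_r}$ on this interval. Taking $r=1/2$ shows that $T^{-\alpha}\|\sigma\|_p$ stays bounded away from zero. It therefore suffices to prove
\begin{equation}\label{goal}
\big\|\V[\sigma]/a(T)-T^{-\alpha}\|\sigma\|_pV_*\big\|\to0.
\end{equation}

Let $\theta$ be the step weight with $\theta_n=\sigma(n)$. Then $\Var_0^\infty[\theta]\leq M$, $\|\theta-\sigma\|_1\leq M$ and $\|\theta-\sigma\|_p\leq M$. So we may replace $\sigma$ by $\theta$ in (\ref{goal}). Fix $r,\eta\in(0,1)$, and put $N=\lfloor q[\varrho_\mu](r)\rfloor$ and $\theta^N=\theta(N+\cdot)$.

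First consider the tail. We have $\|\theta^N\|_1\leq(1-r)T+2M$. Apply Lemma~\ref{Ltail} with $1/\lambda=(1-r)T$. Since $\|y_\lambda\|\leq(1+o(1))a(1/\lambda)$, we get the first of the bounds
\begin{equation}\label{tails}
\limsup\frac{\|\V[\theta^N]\|}{a(T)}\leq(2M+1)(1-r)^\alpha,\qquad
\limsup\frac{\|\theta^N\|_p}{T^\alpha}\leq M^{1-\alpha}(1-r)^\alpha.
\end{equation}
The second follows from $\|\theta^N\|_p\leq M^{1-\alpha}\|\theta^N\|_1^\alpha$.

Now put
\[
z_n=\eta^p+\frac1T\sum_{k=n}^{N-1}\theta_k^p,\qquad x_n=a(T)z_n^\alpha\qquad(0\leq n\leq N).
\]
The numbers $z_n$ $(n\leq N)$ and $\theta_n$ $(n<N)$ stay in a compact subset of $(0,\infty)$ that does not depend on $\mu$. By the mean value theorem and (\ref{rv}), uniformly in $n<N$,
\[
x_n-x_{n+1}\sim\alpha\,z_{n+1}^{\alpha-1}\,\theta_n^p\,\frac{a(T)}T\sim\theta_n\varphi(x_{n+1}/\theta_n).
\]
Thus $\sum d_n=o(x_0)$. Moreover, $x_0=O(a(T))$, $x_N=\eta a(T)\to\infty$, and $\sum_{n=1}^{N-1}|\ln(\theta_n/\theta_{n-1})|\leq M_r$. Proposition~\ref{Pcomp} applies with any $\eps$ once $\mu$ is small. With (\ref{tails}), it gives
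\[
\limsup\|\V[\theta]-x_0V_*\|/a(T)\leq\eta+(2M+1)(1-r)^\alpha.
\]
Finally, the triangle inequality for $p$-norms gives
\[
\big|x_0/a(T)-T^{-\alpha}\|\theta\|_p\big|\leq\eta+T^{-\alpha}\|\theta^N\|_p.
\]
Use (\ref{tails}) again, and let $\eta\downarrow0$ and $r\uparrow1$. This proves (\ref{goal}).
\bo

\subsection{Proof of Corollary \ref{Kar}}

Each of the first two conditions implies that $T^\alpha L(T)$ is equivalent to a scale. For the first, this is Proposition~\ref{Pconc}. Under the second, let $\ell(t)$ be the value of $\lambda\|y_\lambda\|$ at $\lambda=1/(1+t)$. By Lemma~\ref{Ly}, $\ell$ is continuous and nonincreasing, and $\ell(t)\sim\alpha^\alpha\|V_*\|t^{\alpha-1}L(t)$. Hence $\int_0^T\ell\sim\alpha^{\alpha-1}\|V_*\|T^\alpha L(T)$, and a multiple of this integral is the required scale.

This scale is steady, and $a(T_\lambda)\sim\alpha^\alpha\lambda^{-\alpha}L(1/\lambda)$ by (\ref{rv}). So the first two conditions are equivalent by Theorem~\ref{T1}. They imply the third by Theorem~\ref{T2}. The third, applied to $\mu1_{[0,1/\mu)}$, gives the first.
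\bo

\section{Proof of Proposition \ref{Pconc}}\label{Sconc}

We may assume that $\|V_*\|=1$ and work with $N_n=\|C_n\|$, so that $C_n/N_n\to V_*$. The sequence $N_n$ is subadditive, and $|N_{n+1}-N_n|\leq K$. By nonexpansiveness,
\begin{equation}\label{shift}
|N_{s+m}-N_{t+m}|\leq\|C_s-C_t\|\leq|N_s-N_t|+o(N_s+N_t)
\end{equation}
as $s,t\to\infty$, uniformly in $m\geq0$.

We first show that $M_n=\max_{k\leq n}N_k$ satisfies $M_n\sim N_n$. Otherwise there are $\eta>0$ and arbitrarily large $n$ with $N_k\geq(1+2\eta)N_n$ for some $k<n$. Put $c=(1+\eta)N_n$. Let $t$ be the last index before $k$ with $N_t\leq c$, and let $s$ be the last index before $n$ with $N_s\geq c$. Both $N_s$ and $N_t$ are within $K$ of $c$, so $s,t\to\infty$. For $m=\min(k-t,n-s)$ we have $N_{t+m}>c>N_{s+m}$, and one of these numbers is at distance at least $\eta N_n$ from $c$. This contradicts (\ref{shift}).

Let $\bar a$ be the least concave majorant of $(N_n)$ on $\R_{\geq0}$. We claim that $\bar a(n)\sim N_n$. Take any sequence $n\to\infty$. Subadditivity gives $M_{\lfloor tn\rfloor}\leq(t+1)M_n$. By Helly's theorem, along a subsequence, $M_{\lfloor tn\rfloor}/N_n$ converges for every $t\geq0$ to a nondecreasing function $G(t)$ with $G(1)=1$. For $t>0$, the ratio $N_{\lfloor tn\rfloor}/N_n$ has the same limit. By (\ref{shift}),
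\[
G(t+h)-G(s+h)\leq G(t)-G(s)\qquad(0<s<t,\ h>0).
\]
So $G$ is midpoint concave and monotone, hence concave, on $(0,\infty)$. Let $\ell$ be a supporting affine function of $G$ at $1$. Then $\ell(1)=1$ and $0\leq\ell(0)\leq1$.

Fix $\eta>0$ and an integer $R\geq1$. Monotonicity and convergence on a finite grid give $N_k/N_n\leq\ell(k/n)+\eta$ for all $k\leq Rn$, once $n$ is large. Write an arbitrary $k$ as $jRn+k'$ with $0\leq k'<Rn$. By subadditivity,
\[
\frac{N_k}{N_n}\leq j\big(\ell(R)+\eta\big)+\ell(k'/n)+\eta\leq\ell(k/n)+\eta+(1+\eta)\frac{k}{Rn}.
\]
The right side is affine in $k$, so $\bar a(n)/N_n\leq1+\eta+(1+\eta)/R$. The claim follows.

The function $\bar a$ is nondecreasing and $K$-Lipschitz. Hence $a(T)=\int_T^{T+1}\bar a-\int_0^1\bar a$ is a scale equivalent to it.
\bo

\section{Proof of Proposition \ref{Pray}}\label{Sray}

It suffices to construct $f^-$, since $f^+$ is then obtained by exchanging the players. Fix $\eps\in(0,1)$ and put $\kappa=\eps^2/80$. By (\ref{steady}), choose $\delta\in(0,\eps/6)$ such that, for large $c$, we have $|\varphi(d)-\varphi(c)|\leq\kappa\varphi(c)$ whenever $|d-c|\leq3\delta c$. Put
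\[
v=\varphi(c),\qquad m=\lfloor\delta c/v\rfloor,\qquad T=a^{-1}(c),\qquad n=\lfloor T\rfloor.
\]
Since $v\leq\varphi(0)$, we have $m\to\infty$ and $mv\sim\delta c$ as $c\to\infty$.

As long as $|a(t)-c|\leq3\delta c$, we have $|a'(t)-v|\leq\kappa v$. Because $2m(1+\kappa)v\leq3\delta c$, this range of $t$ contains $[T-2m,T+2m]$. Hence, for integers $|j|\leq m$,
\[
|a(n+j)-c-jv|\leq\kappa v(m+1)+v.
\]
Also $c/2\leq a(n+j)\leq3c/2$, so the hypothesis gives $\|C_{n+j}-a(n+j)V_*\|=o(c)$ uniformly in $j$. Thus, for large $c$,
\begin{equation}\label{affine}
\|C_{n+j}-(c+jv)V_*\|\leq2\kappa mv\qquad(|j|\leq m).
\end{equation}

Define
\[
f^-(\omega)=\max_{|j|\leq m}\Big\{C_{n+j}(\omega)-\frac{vj^2}m\Big\}.
\]
By (\ref{affine}), the expression in braces differs by at most $2\kappa mv$ from
\[
cV_*(\omega)+mv\Big[\frac{V_*(\omega)^2}4-\Big(\frac jm-\frac{V_*(\omega)}2\Big)^2\Big].
\]
In particular, $\|f^--cV_*\|\leq mv\leq\eps c$.

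Fix $\omega$, and let $j$ attain the maximum. Comparing $j$ with the integer nearest to $mV_*(\omega)/2$, we get, for large $c$,
\[
\Big(\frac jm-\frac{V_*(\omega)}2\Big)^2\leq4\kappa+\frac1{4m^2}\leq\frac{\eps^2}{16}.
\]
So $|j|\leq3m/4$, and $j-1$ is also an admissible index. Therefore $f^-\geq C_{n+j-1}-v(j-1)^2/m$ on the whole of $\Omega$. Apply $\Psi$ and evaluate at $\omega$:
\[
\Psi f^-(\omega)\geq C_{n+j}(\omega)-\frac{v(j-1)^2}m=f^-(\omega)+v\,\frac{2j-1}m.
\]
Finally, $(2j-1)/m\geq V_*(\omega)-\eps/2-1/m\geq V_*(\omega)-\eps$ for large $c$. None of the thresholds on $c$ depends on $\omega$.
\bo

\section{Proof of Proposition \ref{Pcomp}}\label{Scomp}

The functions given by $(R)$ may depend irregularly on the level $c$. A second sup-convolution removes this difficulty.

\begin{lemma}\label{Lsm}
Let $a$ be steady and let $(R)$ hold. For every $\eps\in(0,1)$ there are $c_0>0$ and functions $F_c=cV_*+E_c$ $(c\geq c_0)$ such that
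\[
\|E_c\|\leq\eps c,\qquad\|E_c-E_{c'}\|\leq\eps|c-c'|,\qquad\Psi F_c\geq F_c+\varphi(c)(V_*-\eps).
\]
\end{lemma}
{\bf Proof.}
Choose $\delta\in(0,\eps/8)$ such that (\ref{steady}) holds with $\eps/4$ in place of $\kappa$. Now put $\kappa=\delta^3/5$. For large $d$, let $f_d$ be the function $f^-$ given by $(R)$ at level $d$ with tolerance $\kappa$. For large $c$, define
\[
F_c=\sup_{|d-c|\leq\delta c}\Big\{f_d-\frac{(d-c)^2}{\delta c}\Big\}.
\]
For every admissible $d$ we have $\varphi(d)(V_*-\kappa)\geq\varphi(c)(V_*-\eps)$. Hence
\[
\Psi F_c\geq\Psi f_d-\frac{(d-c)^2}{\delta c}\geq f_d-\frac{(d-c)^2}{\delta c}+\varphi(c)(V_*-\eps).
\]
Taking the supremum over $d$ gives the third inequality.

Write $d=c(1+\delta s)$ with $|s|\leq1$. The expression in braces differs by at most $2\kappa c$ from
\[
cV_*+\delta c\big[V_*^2/4-(s-V_*/2)^2\big].
\]
This gives the first inequality. It also shows that, if $d$ attains the supremum at $\omega$ up to an error $\xi\leq\kappa c$, then $\delta(s-V_*(\omega)/2)^2\leq5\kappa$. In other words, $|s-V_*(\omega)/2|\leq\delta$.

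Fix such $\omega$ and $d$, and let $|\ln(c'/c)|\leq\delta^2/4$. For $x$ between $c$ and $c'$, put $s(x)=(d/x-1)/\delta$. Then $|s(x)-s|\leq\delta$, so $|s(x)-V_*(\omega)/2|\leq2\delta$ and $|s(x)|<1$. In particular, $d$ is admissible for $c'$. Moreover,
\[
\frac{\partial}{\partial x}\Big(-\frac{(d-x)^2}{\delta x}\Big)=2s(x)+\delta s(x)^2
\]
is within $5\delta$ of $V_*(\omega)$. Integrating and letting $\xi\downarrow0$, we obtain
\[
F_{c'}(\omega)\geq F_c(\omega)+(c'-c)V_*(\omega)-5\delta|c'-c|.
\]
The same holds with $c$ and $c'$ interchanged. This proves the second inequality for nearby levels, and the general case follows by subdivision.
\bo

\medskip
We now prove the proposition. For $c_0\leq c\leq c'$, the lemma gives
\[
\|E_c/c-E_{c'}/c'\|\leq2\eps(1-c/c')\leq2\eps\ln(c'/c).
\]
Put $P_n(x)=\theta_nF_{x/\theta_n}$ for $x\geq x_N$ and $n<N$. Then
\begin{gather}
\|P_n(x)-xV_*\|\leq\eps x,\label{P1}\\
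\|P_n(x)-P_n(x')-(x-x')V_*\|\leq\eps|x-x'|,\label{P2}\\
\|P_n(x)-P_{n-1}(x)\|\leq2\eps x\,|\ln(\theta_n/\theta_{n-1})|.\label{P3}
\end{gather}

Let $U_n=\V[\theta(n+\cdot)]$. Suppose that $U_{n+1}\geq P_n(x_{n+1})-e$ for a constant $e$. By (\ref{bell}), Lemma~\ref{Lsm} and (\ref{P2}),
\begin{align*}
U_n&\geq\theta_n\Psi F_{x_{n+1}/\theta_n}-e\\
&\geq P_n(x_{n+1})+\theta_n\varphi(x_{n+1}/\theta_n)(V_*-\eps)-e\\
&\geq P_n(x_{n+1})+(x_n-x_{n+1})(V_*-\eps)-2d_n-e\\
&\geq P_n(x_n)-2\eps(x_n-x_{n+1})-2d_n-e.
\end{align*}
For $n\geq1$, (\ref{P3}) lets us replace $P_n(x_n)$ by $P_{n-1}(x_n)$ at a cost of at most $2\eps x_0|\ln(\theta_n/\theta_{n-1})|$. So the step can be repeated.

By (\ref{P1}), the induction starts at $n=N-1$ with $e=\|U_N-x_NV_*\|+\eps x_N$, and it ends with $P_0(x_0)\geq x_0V_*-\eps x_0$. Since $\eps x_N+2\eps(x_0-x_N)+\eps x_0\leq3\eps x_0$, we get the required lower bound on $U_0-x_0V_*$. The upper bound follows by exchanging the players and increasing $c_0$ if necessary.
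\bo

\section{Proof of Proposition \ref{Ptwo}}\label{Stwo}

For a positive nonincreasing function $\chi$ on $\R_{\geq0}$ that tends to $0$, put
\[
\widehat\chi(c)=\sup_{s\geq0}\min\Big\{\chi(s),\ \chi(s)-\frac{c-s}{1+s}\Big\},\qquad c\in\R.
\]
Let $c\geq0$. The term $s=c$ equals $\chi(c)$, and the terms with $s>c$ are no larger. For fixed $\delta\in(0,1)$ and large $c$, all terms with $s<(1-\delta)c$ are negative, because $\chi\to0$. So only $s\in[(1-\delta)c,c]$ matter, and
\begin{equation}\label{env}
\chi(c)\leq\widehat\chi(c)\leq\chi\big((1-\delta)c\big).
\end{equation}

Since $a$ is not steady, there are $\eta>0$ and $c_k<c_k'$ with $c_k\to\infty$, $c_k'/c_k\to1$ and $\varphi(c_k')\leq(1-\eta)\varphi(c_k)$. In particular, $\varphi\to0$. By (\ref{env}) we can increase $c_k'$, keeping $c_k'/c_k\to1$, so that $\widehat\varphi(c_k')\leq(1-\eta)\varphi(c_k)$ for large $k$. Pass to a subsequence on which this holds and $c_{k+1}\geq2c_k'$.

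Let $\chi$ equal $\varphi(c_k)$ on each $[c_k,c_k']$, and $\varphi$ elsewhere. Put $\varphi_0=\widehat\chi$ and $\varphi_1=\widehat\varphi$. Then $\varphi\leq\varphi_1\leq\varphi_0\leq\varphi(0)$ on $\R_{\geq0}$, and
\begin{equation}\label{gap}
\varphi_1(c_k')\leq(1-\eta)\varphi_0(c_k').
\end{equation}
For every $\delta\in(0,1/2)$ and all large $c$, the description of the relevant $s$ above gives
\begin{equation}\label{same}
\varphi_0(c)\leq\varphi\big((1-\delta)c\big),\qquad
\varphi_0(c)=\varphi_1(c)\ \text{ if }c\notin\bigcup_k[c_k,(1+\delta)c_k].
\end{equation}

{\it The game.} The states are $0$ and $1$. In state $1$ the maximizer chooses $s\geq0$. The minimizer then chooses one of two options:
\begin{itemize}
\item the cost is $\varphi(s)$ and the state stays the same;
\item the cost is $\varphi(s)+s/(1+s)$ and the state changes with probability $1/(2+2s)$.
\end{itemize}
In state $0$ the roles of the players and the signs of the costs are reversed, and $\chi$ replaces $\varphi$. The costs are bounded. With $D=(f(1)-f(0))/2$, the Shapley operator is
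\[
\Psi f(0)=f(0)-\varphi_0(D),\qquad\Psi f(1)=f(1)+\varphi_1(D).
\]

{\it Ces\`aro values.} Put $\psi=(\varphi_0+\varphi_1)/2$ and $D_n=(C_n(1)-C_n(0))/2$. Then $D_0=0$ and $D_{n+1}=D_n+\psi(D_n)$. The function $a^{-1}$ is convex with derivative $1/\varphi$, so
\[
a^{-1}(D_{n+1})-a^{-1}(D_n)\geq\psi(D_n)/\varphi(D_n)\geq1.
\]
Thus $D_n\geq a(n)$. For large $n$ we have $(1-2\delta)D_{n+1}\leq(1-\delta)D_n$, and (\ref{same}) gives
\[
a^{-1}\big((1-2\delta)D_{n+1}\big)-a^{-1}\big((1-2\delta)D_n\big)\leq\frac{\psi(D_n)}{\varphi((1-\delta)D_n)}\leq1.
\]
So $(1-2\delta)D_n\leq a(n+O(1))$. As $\delta$ is arbitrary, $D_n\sim a(n)$.

Next, $C_n(0)+C_n(1)=\sum_{m<n}(\varphi_1-\varphi_0)(D_m)$. The $m$th term has modulus at most $2(D_{m+1}-D_m)$. For large $m$ it vanishes unless $D_m$ lies in one of the intervals in (\ref{same}). Since $c_{k+1}\geq2c_k$,
\[
|C_n(0)+C_n(1)|\leq O(1)+2\sum_{k:\,c_k\leq D_n}\big(\delta c_k+\varphi(0)\big)\leq4\delta D_n+o(D_n).
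\]
Hence $C_T/a(T)\to(-1,1)$.

{\it Abel values.} For $c>0$ put $\lambda=\psi(c)/c$. Direct substitution shows that
\[
y_\lambda=\lambda^{-1}\big(-\varphi_0(c),\varphi_1(c)\big).
\]
As $c\to\infty$, we have $\lambda\to0$ and $\|y_\lambda\|\geq c\to\infty$. At $c=3c_k/2$, (\ref{same}) gives $y_\lambda/\|y_\lambda\|=(-1,1)$ for large $k$. At $c=c_k'$, the second coordinate of $y_\lambda/\|y_\lambda\|$ is at most $1-\eta$, by (\ref{gap}). By Lemma~\ref{Ly}, $A_\lambda/\|A_\lambda\|$ has no limit.
\bo

\section{Proof of Theorem \ref{T3}}

Put $\tau_k=2^{-k}$ and $n_0=0$. For $k=1,2,\dots$, choose successively $p_k\in(0,1/2]$, an integer $n_k>n_{k-1}$, and $q_k>0$ such that
\begin{equation}\label{rates}
kp_k\leq\frac{q_j\tau_j}j\ \ (1\leq j<k),\qquad k(1-p_k)^{n_k-n_{k-1}}\leq\tau_k,\qquad(k+1)n_kq_k\leq\tau_k.
\end{equation}
Let $i(k)\in\{0,1\}$ be the parity of $k$.

{\it The game.} The states are $0,1,*$, in this order. The player who moves first in a state may pass; then the cost is $0$ and the state is kept. The other moves are as follows.
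\begin{itemize}
\item In state $i\in\{0,1\}$ the minimizer names $k$ with $i(k)=i$. The maximizer then chooses either the cost $-2p_k$ and a transition to $1-i$ with probability $p_k$, or the cost $-kp_k$ and a transition to $*$ with probability $p_k$.
\item In state $*$ the maximizer names any $k$. The cost is $q_k(k+\tau_k)$, and the state becomes $i(k)$ with probability $q_k$.
\end{itemize}
With the remaining probability the state does not change. The costs are bounded by (\ref{rates}). Writing $X_i=f(*)-f(i)$ and $x^+=\max(x,0)$, we have
\begin{align*}
\Psi f(i)&=f(i)-\sup_{k:\,i(k)=i}p_k\big(\min\{X_{1-i}+2,\,k\}-X_i\big)^+,\\
\Psi f(*)&=f(*)+\sup_kq_k\big(k+\tau_k-X_{i(k)}\big)^+.
\end{align*}
The suprema are attained, since their terms tend to $0$.

{\it Ces\`aro values.} Along $f=C_n$, the coordinate $f(*)$ is nondecreasing and $f(0),f(1)$ are nonincreasing. So $X_0$ and $X_1$ are nonnegative and nondecreasing in $n$.

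We claim that $X_{i(k)}\geq k-\tau_k$ for $n\geq n_k$. Indeed, by induction on $k$, we have $X_{1-i(k)}+2\geq k$ from time $n_{k-1}$ on. From then on, $(k-X_{i(k)})^+$ is multiplied at each step by at most $1-p_k$. The claim follows from (\ref{rates}).

Assign each positive increment of $C_n(*)$ to an index $k$ that attains the supremum. The increments assigned to $k$ before time $n_k$ sum to at most $(k+1)n_kq_k\leq\tau_k$. Each later one reduces $(k+\tau_k-X_{i(k)})^+$ by at least its own size, and this quantity is at most $2\tau_k$ at time $n_k$. Hence $0\leq C_n(*)\leq3\sum_k\tau_k=3$.

Also $C_{n+1}(i)\geq\min\{C_n(i),C_n(1-i)-2\}$, so $|C_n(0)-C_n(1)|\leq2$ by induction. Since $X_0,X_1\to\infty$, we get $\|C_T\|\to\infty$ and $C_T/\|C_T\|\to(-1,-1,0)$.

{\it Abel values.} Let $f=y_\lambda$, so that $\Psi f-f=\lambda f$. Then $f(*)\geq0$ and $f(0),f(1)\leq0$, so $X_0,X_1\geq0$. If $f(i)<0$, then $X_i<X_{1-i}+2$, that is, $f(i)>f(1-i)-2$.

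Suppose that both $f(0)$ and $f(1)$ are negative. The corresponding suprema are attained at indices of different parity, say $k<l$. Then $X_{i(k)}<k$. This gives $f(*)<k$ and $\lambda f(*)\geq q_k\tau_k$, whence
\[
\lambda>q_k\tau_k/k\geq lp_l.
\]
On the other hand, $\lambda|f(i(l))|\leq lp_l$. So $f(i(l))>-1$.

In all cases, therefore, $y_\lambda(0),y_\lambda(1)\in[-3,0]$. By (\ref{CA}) with $n=\lfloor1/\lambda\rfloor$, we have $\|y_\lambda\|\to\infty$. By Lemma~\ref{Ly}, $\|A_\lambda\|\to\infty$ and $A_\lambda/\|A_\lambda\|\to(0,0,1)$.
\bo

\begin{thebibliography}{99}

\bibitem{BK} T.~Bewley and E.~Kohlberg, {\em The asymptotic solution of a recursion equation occurring in stochastic games}, Math. Oper. Res., 1 (1976), pp.~321--336.

\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie, and J.~L.~Teugels, {\em Regular Variation}, Cambridge University Press, 1987.

\bibitem{BGV} J.~Bolte, S.~Gaubert, and G.~Vigeral, {\em Definable zero-sum stochastic games}, Math. Oper. Res., 40 (2015), pp.~171--191.

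\bibitem{BP} H.~Br\'ezis and A.~Pazy, {\em Convergence and approximation of semigroups of nonlinear operators in Banach spaces}, J. Funct. Anal., 9 (1972), pp.~63--74.

\bibitem{CIL} M.~G.~Crandall, H.~Ishii, and P.-L.~Lions, {\em User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.

\bibitem{JDST} Z.~Ji, M.~Dud\'{\i}k, R.~E.~Schapire, and M.~Telgarsky, {\em Gradient descent follows the regularization path for general losses}, Proceedings of the Conference on Learning Theory, 2020.

\bibitem{Kh15} D.~V.~Khlopin, {\em On asymptotic value for dynamic games with saddle point}, arXiv:1501.06933 (2015).

\bibitem{Kh18} D.~V.~Khlopin, {\em Tauberian theorem for value functions}, Dyn. Games Appl., 8 (2018), pp.~401--422.

\bibitem{Kh20} D.~V.~Khlopin, {\em Asymptotics of values in dynamic games on large intervals}, St. Petersburg Math. J., 31 (2020), pp.~157--179.

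\bibitem{LS} E.~Lehrer and S.~Sorin, {\em A uniform Tauberian theorem in dynamic programming}, Math. Oper. Res., 17 (1992), pp.~303--307.

\bibitem{MZ} J.-F.~Mertens and S.~Zamir, {\em The normal distribution and repeated games}, Int. J. Game Theory, 5 (1976), pp.~187--197.

\bibitem{Ney} A.~Neyman, {\em Stochastic games and nonexpansive maps}, in Stochastic Games and Applications, Kluwer, 2003, pp.~397--415.

\bibitem{OV} M.~Oliu-Barton and G.~Vigeral, {\em A uniform Tauberian theorem in optimal control}, in Advances in Dynamic Games, Birkh\"auser, 2013, pp.~199--215.

\bibitem{Sorin} S.~Sorin, {\em A First Course on Zero-Sum Repeated Games}, Springer, 2002.

\bibitem{ST} U.~Stadtm\"uller and R.~Trautner, {\em Tauberian theorems for Laplace transforms}, J. Reine Angew. Math., 311/312 (1979), pp.~283--290.

\bibitem{Vig} G.~Vigeral, {\em A zero-sum stochastic game with compact action sets and no asymptotic value}, Dyn. Games Appl., 3 (2013), pp.~172--186.

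\bibitem{Z16} B.~Ziliotto, {\em A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games}, Math. Oper. Res., 41 (2016), pp.~1522--1534.

\bibitem{Z18} B.~Ziliotto, {\em Tauberian theorems for general iterations of operators: applications to zero-sum stochastic games}, Games Econom. Behav., 108 (2018), pp.~486--503.

\end{thebibliography}
\end{document}
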